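# Robust Semidefinite Programming with Ellipsoidal Uncertainty: the Exact Conservativeness at Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite approximation, due to Ben-Tal, El Ghaoui and Nemirovski, of an $n\times n$ matrix inequality perturbed affinely by a vector from a product of $N$ Euclidean balls of total dimension $l$. These authors bounded its level of conservativeness by $\min[\sqrt{nN};\sqrt l]$. We prove that, for $n\le2$ and for all sufficiently large $n$, the worst level over all numbers and dimensions of the balls is *exactly* the matrix cube constant $\vartheta(n)\sim\frac12\sqrt{\pi n}$. In this range, ellipsoids therefore cost no more than intervals. For every $n$, the level is at most $\min[\frac12\sqrt{\pi(n+50)};\,1.05\sqrt{n+1}]$. For a single ball and every $n\ge2$, the worst level is exactly $\sqrt{n/2+1}$. In all these results, $n$ can be replaced by the largest joint rank of the coefficient matrices of one block.

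## 1 Introduction

### 1.1 SDPs with ellipsoidal uncertainty

A robust solution of an uncertain semidefinite program (SDP) must stay feasible under all admissible perturbations of the data. Recognizing such solutions is NP-hard, so one works with tractable sufficient conditions and asks how much they lose.

For affine perturbations ranging over a product of balls, Ben-Tal, El Ghaoui and Nemirovski [1] gave a sufficient condition in the form of an SDP. They showed that it loses a factor of at most $\min[\sqrt{nN};\sqrt l]$ in the size of the perturbations. When every ball is an interval, much more is known. The Matrix Cube Theorem of Ben-Tal and Nemirovski [2] bounds the loss by a constant $\vartheta(\mu)$ that depends only on the largest rank $\mu$ of the perturbing matrices. Helton, Klep, McCullough and Schweighofer [9] computed this constant and proved it sharp.

Our main result is that the same constant is the exact worst-case loss for balls of arbitrary dimensions, once $\mu$ exceeds an absolute threshold. We do not compute the threshold, but we also give explicit bounds that hold for every $\mu$.

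### 1.2 Problem definition

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, $\|\cdot\|$ the Euclidean norm, and $\|\cdot\|_F$ the Frobenius norm. We deal with the uncertain constraint

$$F_0(y)+\sum_{i=1}^l\delta_iF_i(y)\succeq0,\tag{1}$$

where the $F_i(y)\in\mathcal S^n$ are affine in $y\in\mathbf R^m$. The indices $1,\dots,l$ are split into blocks $\mathcal I_1,\dots,\mathcal I_N$ of sizes $n_1,\dots,n_N$, and $\delta$ ranges over

$$\mathcal D=\Big\{\delta\in\mathbf R^l:\ \sum_{i\in\mathcal I_k}\delta_i^2\le1,\ k=1,\dots,N\Big\}.$$

(The radii are absorbed into the $F_i$.) For $\kappa\ge1$, let $\mathcal X_{\kappa\mathcal D}$ be the set of those $y$ that satisfy (1) for all $\delta\in\kappa\mathcal D$. Thus $y\in\mathcal X_{\kappa\mathcal D}$ if and only if

$$\kappa\sum_{k=1}^N\big\|(\xi^TF_i(y)\xi)_{i\in\mathcal I_k}\big\|\le\xi^TF_0(y)\xi\quad\text{for all }\xi\in\mathbf R^n.\tag{2}$$

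Let $R_k(y)$ be the block row $[F_i(y)]_{i\in\mathcal I_k}$. The approximation of [1, Theorem 2.1] is the following system in the variables $y,S_k,Q_k$:

$$(a)\ \begin{bmatrix}S_k&R_k(y)\\R_k(y)^T&I_{n_k}\otimes Q_k\end{bmatrix}\succeq0,\ \ k=1,\dots,N;\qquad(b)\ \sum_{k=1}^N(S_k+Q_k)\preceq2F_0(y).\tag{3}$$

The projection $\mathcal X$ of its solution set on the $y$-space lies in $\mathcal X_{\mathcal D}$. As in [1], the *level of conservativeness* of (3) is

$$\lambda=\inf\{\kappa\ge1:\ \mathcal X_{\kappa\mathcal D}\subset\mathcal X\}.$$

We call $\max_{k,y}\operatorname{rank}R_k(y)$ the *block rank* of the problem. It never exceeds $n$. Let $\Lambda(\mu)$ be the supremum of $\lambda$ over all problems of block rank at most $\mu$, with $n$, $N$ and the $n_k$ arbitrary.

Throughout, $g$ is a standard Gaussian vector. The matrix cube constant is

$$\vartheta(\mu)=\max_{0\ne H\in\mathcal S^\mu}\frac{\operatorname{Tr}|H|}{\mathbf E|g^THg|}.\tag{4}$$

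By [9, Theorem 1.2], $\vartheta(\mu)=\theta(\mu)$ for even $\mu$, where

$$\theta(k)=\sqrt\pi\,\frac{\Gamma(k/4+1)}{\Gamma(k/4+1/2)},\qquad k>0.$$

Section 2 identifies $\Lambda(\mu)$ with the best constant in an inequality for Gaussian quadratic forms. Section 3 bounds this constant for all $\mu$ and proves that it equals $\vartheta(\mu)$ for large $\mu$. Section 4 settles two special cases: block rank at most two, and a single ellipsoid.

## 2 Reduction to Gaussian quadratic forms

For a finite family $G=(G_1,\dots,G_p)$ of symmetric matrices of the same size, we set

$$M=\Big(\sum_iG_i^2\Big)^{1/2},\qquad T(G)=\operatorname{Tr}M,\qquad v_i=g^TG_ig,\qquad V(G)=\mathbf E\|v\|.$$

For a single matrix $H$, this means $T(H)=\operatorname{Tr}|H|$ and $V(H)=\mathbf E|g^THg|$. We shall use the formula

$$2T(G)=\inf_{Q\succ0}\operatorname{Tr}(Q+Q^{-1}M^2).\tag{5}$$

Indeed, the trace on the right exceeds $2\operatorname{Tr}M$ by $\|Q^{1/2}-Q^{-1/2}M\|_F^2$, which tends to zero for $Q=M+tI$, $t\downarrow0$.

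### 2.1 A formula for the worst-case level

**Lemma 2.1** *Fix $y$ and write $F_i=F_i(y)$. For $Z\succ0$, let $G^k(Z)=(Z^{1/2}F_iZ^{1/2})_{i\in\mathcal I_k}$. Then $y\in\mathcal X$ if and only if*

$$\sum_kT(G^k(Z))\le\operatorname{Tr}ZF_0\quad\text{for all }Z\succ0.\tag{6}$$

**Proof.** The infimum of $\operatorname{Tr}Z(S_k+Q_k)$ subject to (3.a) is $2T(G^k(Z))$. To see this, reduce to $Z=I$ by a congruence. Restricting to $Q_k\succ0$ does not change the infimum. Then (3.a) reads $S_k\succeq\sum_{i\in\mathcal I_k}F_iQ_k^{-1}F_i$, and (5) applies. This proves that (6) is necessary.

Let $\mathcal K$ be the set of all sums $\sum_k(S_k+Q_k)$ allowed by (3.a). It is nonempty, convex, and stable under adding positive semidefinite matrices. It is closed, because all $S_k,Q_k$ are positive semidefinite. If $y\notin\mathcal X$, then $2F_0\notin\mathcal K$, so some $Z\succeq0$ satisfies $\inf_{X\in\mathcal K}\operatorname{Tr}ZX>2\operatorname{Tr}ZF_0$. The same holds for $Z+tI$ with small $t>0$, so (6) fails. ■

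The next proof uses the Gaussian rounding of [2] and the averaging over the orthogonal group of [9].

**Proposition 2.1** *$\Lambda(\mu)$ is the supremum of $T(G)/V(G)$ over all nonzero finite families in $\mathcal S^\mu$. In particular, $\Lambda(\mu)\ge\vartheta(\mu)$. The value of $\Lambda(\mu)$ is unchanged if only problems with $n=\mu$ are admitted.*

**Proof.** Let $\kappa\ge1$ be the supremum. To prove $\Lambda(\mu)\le\kappa$, assume $\kappa<\infty$ and take $y\in\mathcal X_{\kappa\mathcal D}$. Substituting $\xi=Z^{1/2}g$ in (2) and taking expectations gives

$$\kappa\sum_kV(G^k(Z))\le\operatorname{Tr}ZF_0.$$

The matrices in $G^k(Z)$ are symmetric, and their ranges lie in one subspace of dimension at most $\mu$. Hence $T(G^k(Z))\le\kappa V(G^k(Z))$, and (6) follows.

Conversely, fix a family $G$ in $\mathcal S^\mu$ and $t>0$. Let $U_1,U_2,\dots$ be independent Haar-distributed orthogonal matrices. Take $y\in\mathbf R$ and $F_0(y)=yI_\mu$, and let the $k$-th block be $(N^{-1}U_k^TG_iU_k)_i$.

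By the law of large numbers, as $N\to\infty$ the sum in (2) tends almost surely to $V(G)/\mu$ for each unit vector $\xi$. These sums have a common Lipschitz constant on the unit sphere, so the convergence is uniform. For a suitable realization we thus have $\kappa'(V(G)+t)/\mu\in\mathcal X_{\kappa'\mathcal D}$ for all $\kappa'\ge1$. By (6) with $Z=I$, every $y\in\mathcal X$ is at least $T(G)/\mu$. Therefore $\lambda\ge T(G)/(V(G)+t)$. ■

### 2.2 A single quadratic form

Watson [11] proved that $\Gamma(x+1)^2/\Gamma(x+\frac12)^2-x$ decreases on $[0,\infty)$ from $1/\pi$ to $1/4$. In our notation,

$$\theta(k)^2=\frac\pi4\big(k+\phi(k)\big),\qquad1\le\phi(k)\le\frac4\pi,\qquad\lim_{k\to\infty}\phi(k)=1.\tag{7}$$

**Lemma 2.2** *Let $H\neq0$ be symmetric, and let $\zeta=\operatorname{Tr}H^4/\|H\|_F^4\in(0,1]$. Then*

$$V(H)\ge\frac2{\sqrt\pi}\,\frac{\|H\|_F}{\sqrt{1+\zeta\phi(1/\zeta)}}\ge\frac{\|H\|_F}{\sqrt{\pi/4+\zeta}},\tag{8}$$

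$$V(H)\ge\frac{\sqrt{\pi/2}}{\theta(1)}\,\mathbf E\|Hg\|.\tag{9}$$

**Proof.** We use characteristic functions, as in [8] and [2]. Assume $\|H\|_F=1$, let $\lambda_a$ be the eigenvalues of $H$, and put

$$\psi(t)=\sum_a\log(1+t^2\lambda_a^2),\qquad J_\alpha=\int_0^\infty\big(1-e^{-\alpha\psi(t)}\big)\frac{dt}{t^2}.$$

Recall that $\mathbf E|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}\mathbf Ee^{itX})\,t^{-2}dt$. The characteristic function of $g^THg$ has modulus $e^{-\psi(2t)/4}$. If $\tilde g$ is an independent copy of $g$, the characteristic function of $\tilde g^THg$ is $e^{-\psi(t)/2}$. Consequently

$$V(H)\ge\frac4\pi J_{1/4},\qquad J_{1/2}=\sqrt{\pi/2}\;\mathbf E\|Hg\|.\tag{10}$$

Integration by parts and the Beta integral give

$$\frac4\pi\int_0^\infty\big(1-(1+t^2)^{-k/4}\big)\frac{dt}{t^2}=\frac k{\theta(k)}.\tag{11}$$

$1^0$. The function $x\mapsto x^{-1}\log(1+t^2x)=\int_0^{t^2}(1+ux)^{-1}du$ is convex. Jensen's inequality with weights $\lambda_a^2$ yields $\psi(t)\ge\zeta^{-1}\log(1+\zeta t^2)$. By (10) and (11), $V(H)\ge1/(\sqrt\zeta\,\theta(1/\zeta))$. Together with (7), this proves (8).

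$2^0$. Integrating by parts and substituting $x=\psi(t)$, we obtain

$$J_\alpha=\alpha\int_0^\infty\frac{e^{-\alpha x}}{\sqrt{e^x-1}}\,f(x)\,dx,\qquad f(\psi(t))^2=\frac{\prod_a(1+t^2\lambda_a^2)-1}{t^2}.$$

The function $f$ is nondecreasing. Let $J^0_\alpha$ be the value of $J_\alpha$ for the $1\times1$ matrix $H=1$, for which $f\equiv1$. Then $J_\alpha/J^0_\alpha$ is the mean of $f$ under the probability density proportional to $e^{-\alpha x}(e^x-1)^{-1/2}$. The ratio of the density for $\alpha=\frac14$ to the density for $\alpha=\frac12$ increases in $x$. Hence $J_{1/4}/J^0_{1/4}\ge J_{1/2}/J^0_{1/2}$. By (11), $\frac4\pi J^0_{1/4}=1/\theta(1)$ and $J^0_{1/2}=1$, so (10) gives (9). ■

We also need a lower estimate of $\vartheta(\mu)$ for both parities. Finer information can be found in [9].

**Lemma 2.3** *As $\mu\to\infty$, we have $\vartheta(\mu)^2\ge\frac\pi4(\mu+1)-O(1/\mu)$.*

**Proof.** Let $j=\lfloor\mu/2\rfloor$, $k=\mu-j$ and $H=\operatorname{diag}(I_j/j,-I_k/k)$, so that $T(H)=2$. We have

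$$g^THg=\frac\mu{jk}\|g\|^2(X-\mathbf EX),$$

where $X$ is independent of $\|g\|$ and has the Beta distribution with parameters $a=j/2$, $b=k/2$. Its mean absolute deviation is $2a^ab^b/[B(a,b)(a+b)^{a+b+1}]$. By Stirling's formula,

$$\frac{T(H)^2}{V(H)^2}=\frac{\pi jk}\mu\exp\Big(\frac1{3j}+\frac1{3k}-\frac1{3\mu}+O(\mu^{-3})\Big)=\frac\pi4(\mu+1)+O(1/\mu).\qquad■$$

## 3 Quality of approximation

Replacing $G_i$ by $\sum_jO_{ij}G_j$, with $O$ orthogonal, changes neither $M$ nor $\|v\|$. After such a change and a scaling, a nonzero family is *normalized*, meaning that

$$\operatorname{Tr}G_iG_j=0\ \ (i\ne j),\qquad c_i=\|G_i\|_F^2,\qquad c_1\ge c_2\ge\dots,\qquad\sum_ic_i=1.$$

For a normalized family in $\mathcal S^\mu$ we write $T=T(G)$, $V=V(G)$, and

$$\eta=1-c_1,\qquad s=1-T^2/\mu,\qquad z=\operatorname{Tr}M^4=\sum_{i,j}\operatorname{Tr}G_i^2G_j^2.$$

Thus $\eta$ measures how far the family is from a single matrix, and $s$ measures how far $M$ is from a multiple of the identity.

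Let $G(x)=\sum_ix_iG_i$. Let $h$ be a standard Gaussian vector and $\epsilon$ a vector of independent uniform signs, both independent of $g$. We record three standard facts.

First, since $\|v\|=\sqrt{\pi/2}\,\mathbf E_h|h^Tv|$ and $\|v\|\ge\mathbf E_\epsilon|\epsilon^Tv|$,

$$V=\sqrt{\pi/2}\;\mathbf E\,V(G(h)),\qquad V\ge\mathbf E\,V(G(\epsilon)).\tag{12}$$

Note that $\|G(\epsilon)\|_F=1$ for every $\epsilon$.

Second, the fourth-moment case of the noncommutative Khintchine inequality (see [6]) states that

$$\mathbf E\operatorname{Tr}G(\epsilon)^4\le\mathbf E\operatorname{Tr}G(h)^4=2z+\sum_{i,j}\operatorname{Tr}(G_iG_j)^2\le3z.\tag{13}$$

Indeed, the two expectations differ by $2\sum_i\operatorname{Tr}G_i^4$, and $\operatorname{Tr}(G_iG_j)^2\le\operatorname{Tr}G_i^2G_j^2$.

Third, for any probability vector $c$ with largest entry $1-\eta$,

$$\mathbf E\Big(\sum_ic_ih_i^2\Big)^{1/2}\ge\sqrt{2/\pi}+\tfrac16\min[\eta;\tfrac12].\tag{14}$$

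The left side is concave and symmetric in $c$, and $c$ is majorized by $(1-t,t,0,\dots)$ with $t=\min[\eta;\frac12]$. It remains to interpolate between the value $\sqrt{2/\pi}$ at $t=0$ and the value $\sqrt\pi/2$ at $t=\frac12$.

### 3.1 Bounds for every rank

**Theorem 3.1** *For every $\mu\ge1$,*

$$\vartheta(\mu)\le\Lambda(\mu)\le\min\Big[\tfrac12\sqrt{\pi(\mu+50)};\ 1.05\sqrt{\mu+1}\Big].$$

**Proof.** By Proposition 2.1, we only have to bound $T/V$ for normalized families.

$1^0$. From (12), (8), Jensen's inequality and (13),

$$V\ge\mathbf E\big(\pi/4+\operatorname{Tr}G(\epsilon)^4\big)^{-1/2}\ge(\pi/4+3z)^{-1/2}.$$

Write the eigenvalues of $M$ as $\sqrt{(1-s)/\mu}+d_a$, so that $\sum_ad_a=0$ and $\sum_ad_a^2=s$. Expanding their fourth powers, and using $\sum_a|d_a|^3\le s^{3/2}$ and $\sum_ad_a^4\le s^2$, we get

$$z\le\frac{(1-s)(1+5s)}\mu+4s^{3/2}\sqrt{\frac{1-s}\mu}+s^2.\tag{15}$$

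Put $r=\sqrt{\mu s}$. Since $T^2=\mu(1-s)$, it follows that

$$\frac{T^2}{V^2}\le\frac{\pi\mu}4-\Big(\frac\pi4-3s(1-s)\Big)r^2+12s(1-s)^{3/2}\,r+3(1-s)^2(1+5s).$$

On $[0,1]$, the functions $s(1-s)$, $s(1-s)^{3/2}$ and $(1-s)^2(1+5s)$ are largest at $s=\frac12$, $\frac25$ and $\frac15$ respectively. Hence

$$\frac{T^2}{V^2}\le\frac{\pi\mu}4-0.0353\,r^2+2.231\,r+3.84.\tag{16}$$

The right side is at most $\pi\mu/4+39.1$, which is less than $\frac\pi4(\mu+50)$.

$2^0$. For fixed $g$, $\|G(h)g\|^2$ is a positive semidefinite quadratic form in $h$ with trace $\|Mg\|^2$. By (14), $\mathbf E_h\|G(h)g\|\ge\sqrt{2/\pi}\,\|Mg\|$. Moreover, $\mathbf E\|Mg\|$ is convex and symmetric in the eigenvalues of $M$, so it is at least $(T/\mu)\mathbf E\|g\|$. Now (12) and (9) yield

$$\frac TV\le\sqrt{2/\pi}\,\theta(1)\cdot\frac\mu{\mathbf E\|g\|}.$$

The first factor is $\sqrt2\,\Gamma(\frac54)/\Gamma(\frac34)<1.05$. The second equals $\sqrt{2/\pi}\,\theta(2\mu)$, which is at most $\sqrt{\mu+1}$ by (7). ■

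### 3.2 The exact level at large rank

We come to the main result. Its proof shows that a family doing better than every single matrix would have to be close to one matrix whose eigenvalues have nearly equal moduli. Near such a matrix, the remaining members of the family add more to $V$ than to $T/\vartheta(\mu)$.

**Theorem 3.2** *There is an absolute constant $\mu_0$ such that*

$$\Lambda(\mu)=\vartheta(\mu)\qquad\text{for all }\mu\ge\mu_0.$$

*Thus, for $\mu\ge\mu_0$, the level of conservativeness of (3) is at most $\vartheta(\mu)$ on every problem of block rank at most $\mu$, whatever the number and dimensions of the blocks. No smaller constant has this property.*

**Proof.** Suppose the claim fails. By Proposition 2.1, for an unbounded sequence of values of $\mu$ there are normalized families in $\mathcal S^\mu$ with

$$V<T/\vartheta(\mu).\tag{17}$$

All limits below are taken along this sequence. The number of matrices may vary with $\mu$. By (4), we have $\eta>0$.

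$1^0$. *The matrix $M$ is nearly scalar.* By Lemma 2.3, $T^2/V^2>\pi\mu/4$ for large $\mu$. Then (16) forces $r$ to stay bounded. Using (15) and $T\le\sqrt\mu$, we conclude that

$$s=O(1/\mu),\qquad z\le\frac1\mu+O(\mu^{-2}),\qquad V<\frac2{\sqrt\pi}.\tag{18}$$

$2^0$. *We have $\eta\to0$.* For $0<\zeta\le1$, we have $(1+4\zeta/\pi)^{-1/2}\ge1-\zeta\ge1-\zeta^{1/4}$. So (8) implies

$$V(H)\ge\frac2{\sqrt\pi}\Big(\|H\|_F-(\operatorname{Tr}H^4)^{1/4}\Big).$$

Apply this to $H=G(h)$ and use (12)–(14):

$$V\ge\frac2{\sqrt\pi}+\sqrt2\,\Big(\tfrac16\min[\eta;\tfrac12]-(3z)^{1/4}\Big).$$

In view of (18), $\eta\to0$.

$3^0$. *The trace of $G_1$ tends to zero.* Put $\beta_i=\operatorname{Tr}G_i$ and $q=v_1-\beta_1$. The variable $q$ is distributed as $\sum_a\lambda_a(g_a^2-1)$, where the $\lambda_a$ are the eigenvalues of $G_1$. Here $\sum_a\lambda_a^2=c_1\to1$ and $\sum_a\lambda_a^4\le z\to0$. By Lyapunov's central limit theorem, $q$ converges in distribution to $\sqrt2\gamma$, with $\gamma$ standard normal.

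We have $|\beta_1|\le\mathbf E|\beta_1+q|\le V<2/\sqrt\pi$. So $\beta_1$ is bounded, and by Fatou's lemma each of its limit points $\beta$ satisfies

$$\mathbf E|\beta+\sqrt2\gamma|\le2/\sqrt\pi=\mathbf E|\sqrt2\gamma|.$$

This is possible only for $\beta=0$. Hence $\beta_1\to0$.

$4^0$. *The contribution of $G_2,G_3,\dots$ to $V$.* Let

$$w=\Big(\sum_{i\ge2}v_i^2\Big)^{1/2},\qquad\sigma^2=\mathbf Ew^2=\sum_{i\ge2}(\beta_i^2+2c_i)\ge2\eta.$$

For $i\ge2$, Wick's formula and the relation $\operatorname{Tr}G_1G_i=0$ give

$$\mathbf E\,q^2v_i^2=2c_1(\beta_i^2+2c_i)+16\beta_i\operatorname{Tr}G_1^2G_i+32\operatorname{Tr}G_1^2G_i^2+16\operatorname{Tr}(G_1G_i)^2.$$

Since $\|G_1^2\|_F\le\sqrt z$, the last three terms add up to at most

$$\sqrt z\,\big(16|\beta_i|\sqrt{c_i}+48c_i\big)\le30\sqrt z\,(\beta_i^2+2c_i).$$

Summing over $i$, we obtain $\mathbf E\,q^2w^2\le(2+30\sqrt z)\sigma^2$. By $3^0$ and the Cauchy–Schwarz inequality,

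$$\mathbf E\,w^2|v_1|\le|\beta_1|\sigma^2+\sigma\big(\mathbf E\,q^2w^2\big)^{1/2}\le(\sqrt2+o(1))\,\sigma^2.$$

Every polynomial $X$ of degree at most two in Gaussian variables satisfies $\mathbf EX^4\le81(\mathbf EX^2)^2$ (hypercontractivity; see [10, Chapter 5]). Hence

$$(\mathbf Ew^4)^{1/2}\le\sum_{i\ge2}(\mathbf Ev_i^4)^{1/2}\le9\sigma^2,\qquad\mathbf Ew^3\le9\sigma^3.$$

Now $\|v\|-|v_1|=w^2/(\|v\|+|v_1|)\ge w^2/(2|v_1|+w)$. Another application of the Cauchy–Schwarz inequality gives

$$V-V(G_1)\ge\frac{\sigma^4}{\mathbf E\,w^2(2|v_1|+w)}\ge\frac{\sigma^2}{2\sqrt2+o(1)+9\sigma}.$$

The last expression increases with $\sigma$, so we may replace $\sigma$ by $\sqrt{2\eta}$. As $\eta\to0$ and $1/\sqrt2>0.7$, we get, for large $\mu$,

$$V\ge V(G_1)+0.7\,\eta.\tag{19}$$

$5^0$. *The matrix $G_1$ has no small eigenvalues.* Apply the first inequality of (8) to $G_1$. Here $\zeta\le z/(1-\eta)^2\le(1+o(1))/\mu$, and so $\phi(1/\zeta)\to1$. Together with (19) and $1/\sqrt\pi<0.6$, this gives

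$$V\ge\frac2{\sqrt\pi}\sqrt{1-\eta}\,\Big(1-\frac{1+o(1)}{2\mu}\Big)+0.7\,\eta\ge\frac2{\sqrt\pi}\Big(1-\frac1{2\mu}\Big)+0.1\,\eta-o(1/\mu).$$

On the other hand, (17), (18) and Lemma 2.3 give

$$V<\frac{\sqrt{\mu(1-s)}}{\vartheta(\mu)}\le\frac2{\sqrt\pi}\Big(1-\frac1{2\mu}-\frac s2\Big)+o(1/\mu).$$

Comparing the two estimates, we find that $\mu s\to0$ and $\mu\eta\to0$.

Every eigenvalue of $M$ is at least $\sqrt{(1-s)/\mu}-\sqrt s=(1-o(1))/\sqrt\mu$. The matrix $M^2-G_1^2$ is positive semidefinite and has trace $\eta$. Therefore

$$G_1^2\succeq M^2-\eta I\succeq\frac{1-o(1)}\mu\,I.$$

$6^0$. *The contribution of $G_2,G_3,\dots$ to $T$.* By $5^0$, we may take $Q=|G_1|$ in (5):

$$T\le\operatorname{Tr}|G_1|+\tfrac12\operatorname{Tr}\big(|G_1|^{-1}(M^2-G_1^2)\big)\le\operatorname{Tr}|G_1|+\big(\tfrac12+o(1)\big)\sqrt\mu\,\eta.$$

Divide by $\vartheta(\mu)$, and use (4), Lemma 2.3 and (19). For large $\mu$,

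$$\frac T{\vartheta(\mu)}\le V(G_1)+\Big(\frac1{\sqrt\pi}+o(1)\Big)\eta<V(G_1)+0.7\,\eta\le V.$$

This contradicts (17). ■

### 3.3 Comparison with earlier results

Theorem 3.1 is strictly better than the bound $\sqrt{nN}$ of [1, Theorem 2.2] whenever $n,N\ge2$. Theorem 4.2 below is strictly better when $N=1$ and $n\ge3$. The other bound of [1], namely $\sqrt l$, remains available alongside ours.

When all $n_k=1$, system (3) is equivalent to the relaxation of [2], which asks for matrices $X_k\succeq\pm F_k(y)$ with $\sum_kX_k\preceq F_0(y)$. (Take $X_k=(S_k+Q_k)/2$ in one direction, and $S_k=Q_k=X_k$ in the other.) For $\mu\ge\mu_0$, Theorem 3.2 thus extends the Matrix Cube Theorem to ellipsoids with no loss in the constant.

This extension does not follow by applying (4) to the random matrix $G(h)$. For example, if $G_i=e_0e_i^T+e_ie_0^T$ for $i=1,\dots,p$, then $T(G)=p+\sqrt p$, whereas $\mathbf E\operatorname{Tr}|G(h)|\le2\sqrt p$. One could also approximate each ball by a zonotope and then apply [2], but this produces a different and larger program, and says nothing about (3).

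Other work on the matrix cube treats complex data [3, 5], blocks of the special form $L^T\Delta R+R^T\Delta^TL$ [3], and products of simplices [4]. The inclusion constants for balls in [7] and [9, Section 14] depend on the dimension of the ball rather than on the size of the matrices.

## 4 Special cases

In two situations we obtain the exact level without assuming that the rank is large.

### 4.1 Block rank at most two

**Theorem 4.1** *We have $\Lambda(1)=\vartheta(1)=1$ and $\Lambda(2)=\vartheta(2)=\pi/2$.*

**Proof.** For $\mu=1$, we have $T(G)=V(G)$. Let $H\in\mathcal S^2$ have eigenvalues $a\pm b$, and let $t$ be uniform on $[0,2\pi]$. Polar coordinates and symmetry give

$$\begin{aligned}V(H)&=2\,\mathbf E|a+b\cos t|=2\,\mathbf E\max[|a|;|b\cos t|]\\&\ge2\,\mathbf E\max[|a\sin t|;|b\cos t|]=2\,\mathbf E|a\sin t+b\cos t|=\frac{2\sqrt2}\pi\|H\|_F.\end{aligned}$$

By (12), a normalized family in $\mathcal S^2$ has $V\ge2\sqrt2/\pi$, while $T\le\sqrt2$. Proposition 2.1 completes the proof. ■

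### 4.2 A single ellipsoid

**Theorem 4.2** *Let $\mu\ge2$. The largest level of conservativeness of (3), over problems with $N=1$ and block rank at most $\mu$, is $\sqrt{\mu/2+1}$. It is attained with $n=\mu$.*

**Proof.** $1^0$. *Lower bound.* Let $n=\mu$ and $F_0(y)=yI$, and let the $F_i$ form an orthonormal basis of the traceless matrices in $\mathcal S^n$. For a unit vector $\xi$,

$$\|(\xi^TF_i\xi)_i\|^2=\|\xi\xi^T-I/n\|_F^2=\frac{n-1}n.$$

So $y\in\mathcal X_{\kappa\mathcal D}$ if and only if $y\ge\kappa\sqrt{(n-1)/n}$. By orthogonal invariance, $\sum_iF_i^2=\frac{(n+2)(n-1)}{2n}I$. Hence (6) with $Z=I$ requires $y\ge\sqrt{(n+2)(n-1)/(2n)}$. It follows that $\lambda\ge\sqrt{n/2+1}$.

$2^0$. *Reduction of the upper bound.* Let $\kappa=\sqrt{\mu/2+1}$ and $y\in\mathcal X_{\kappa\mathcal D}$. Then $F_0\succeq0$. Since (6) is preserved under limits, we may assume $F_0\succ0$, and then, after a congruence, $F_0=I$. It suffices to solve (3) on the sum of the ranges of the $F_i$, $i\ge1$, so we may also assume $n\le\mu$. After replacing $F_i$ by $\kappa F_i$ for $i\ge1$, Lemma 2.1 reduces the theorem to the following statement.

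> (\*) Suppose that $\|(\xi^TF_i\xi)_{i\ge1}\|\le\|\xi\|^2$ for all $\xi\in\mathbf R^n$. If $Z\succ0$ and $\operatorname{Tr}Z=1$, then $T=T(G^1(Z))$ satisfies $T^2\le n/2+1$.

$3^0$. *A bound with free weights.* We may take $Z=\operatorname{diag}(x)$. Put $W_{ab}=\sum_{i\ge1}(F_i)_{ab}^2$. The hypothesis and polarization give $0\le W_{ab}\le1$. The diagonal entries of $M^2$ are $x_a(Wx)_a$. Hence, for every positive probability vector $t$,

$$T^2\le\Big(\sum_a\sqrt{x_a(Wx)_a}\Big)^2\le\Big(\sum_a\frac{x_a}{t_a}\Big)\,t^TWx.\tag{20}$$

The uniform vector $t=u=(1/n,\dots,1/n)$ gives $T^2\le n$, which settles $n\le2$. Assume from now on that $n\ge3$.

Let $A$ be $W$ with its diagonal set to zero, and let $B_{ab}=\frac12-A_{ab}$, so that $|B_{ab}|\le\frac12$. For a vector $f\ge0$, take $\xi_a=\epsilon_a\sqrt{f_a}$ with independent uniform signs $\epsilon_a$. Then

$$2f^TAf\le\mathbf E\sum_{i\ge1}(\xi^TF_i\xi)^2\le\Big(\sum_af_a\Big)^2,$$

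that is, $f^TBf\ge0$. Using this with $f=t+x$, we get

$$-4t^TBx\le(t-x)^TB(t-x)\le\tfrac12\|t-x\|_1^2.$$

Therefore

$$t^TWx\le t^Tx+\tfrac12-t^TBx\le t^Tx+\tfrac12+\tfrac18\|t-x\|_1^2.\tag{21}$$

$4^0$. *Choice of the weights.* Take $t=(x+2u)/3$, and put

$$d=t-u,\qquad\tau=\max_ad_a\ge0,\qquad\chi=\sum_a\frac{d_a^2}{t_a}=\sum_a\frac1{n^2t_a}-1.$$

Then

$$\sum_a\frac{x_a}{t_a}=n(1-2\chi),\qquad t^Tx=\frac1n+3\|d\|^2,\qquad t-x=-2d.$$

Clearly $\|d\|^2\le(\tau+1/n)\chi$. Also $4\tau^2\le\|d\|_1^2\le\chi$, by $\sum_ad_a=0$ and the Cauchy–Schwarz inequality. Substituting into (20) and (21), we obtain

$$\begin{aligned}\frac{T^2}n&\le(1-2\chi)\Big(\frac12+\frac1n+\Big(3\tau+\frac3n+\frac12\Big)\chi\Big)\\&\le\frac12+\frac1n+\chi\Big[(1-8\tau^2)\Big(3\tau+\frac3n+\frac12\Big)-1-\frac2n\Big].\end{aligned}$$

The bracket is affine in $1/n\in[0,\frac13]$, so it suffices to check that it is negative at the two endpoints.

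- At $1/n=0$, it is at most $3\tau-24\tau^3-\frac12\le\frac1{\sqrt6}-\frac12<0$.
- At $1/n=\frac13$, it equals $3\tau-12\tau^2-24\tau^3-\frac16$. The maximum of this function over $\tau\ge0$ is attained at $\tau=(\sqrt{10}-2)/12$ and is less than $0.157-\frac16<0$.

This proves (\*). ■

## 5 Concluding Remarks

For large $n$, the worst level of conservativeness of (3) is $\sqrt{n/2+1}$ with one ellipsoid, and $\vartheta(n)$ with an unrestricted number of them. The ratio of these two values tends to $\sqrt{\pi/2}$. The number of blocks thus affects the worst case only by a constant factor, in place of the factor $\sqrt N$ in the bound of [1]. Our lower bounds concern the approximation (3) only, and do not rule out better tractable approximations.

The proof of Theorem 3.2 gives no numerical value for $\mu_0$, and for $3\le\mu<\mu_0$ we have only the bounds of Theorem 3.1. Whether $\Lambda(\mu)=\vartheta(\mu)$ holds for every $\mu$ remains open.
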